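# A Short Proof of the Minimax Rate for Discrete Distribution Estimation in Kullback-Leibler Divergence with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the minimax rate for estimating a distribution on $K$ outcomes in Kullback-Leibler divergence, from $n$ observations and with error probability $\delta$, is of order $(K+\ln(K)\ln(1/\delta))/n$. Van der Hoeven, Olkhovskaia and van Erven obtained this rate, with an extra factor $\ln\ln K$ on the first term, by online-to-batch conversion. Mourtada obtained it up to constants by moment estimates. Our upper bound follows from a scalar inequality and a Chernoff bound for the square roots of the counts, and has small explicit constants. It also removes the doubly logarithmic term from the guarantee for the online-to-batch estimator. The lower bound takes two short direct arguments. As a by-product, we show that the leading constant of the term $\ln(K)\ln(1/\delta)/n$ is $1$ for large $K$.

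## 1 Introduction

Let $X_1,\ldots,X_n$ be independent draws from an unknown probability mass function $p^*$ on $[K]=\{1,\ldots,K\}$. We measure the error of an estimator $\hat p$ by the Kullback-Leibler (KL) divergence
$$
\mathrm{KL}(p^*\|\hat p)=\sum_{i=1}^K p^*(i)\ln\frac{p^*(i)}{\hat p(i)} .
$$
The minimax rate $r_n^*(\delta)$ is the smallest error that an estimator can guarantee with probability at least $1-\delta$, whatever $p^*$ is. The difficulty in determining it is that an outcome may be observed much less often than expected, in which case the logarithm is large.

The usual remedy is the add-$\gamma$ estimator $p^\gamma(i)=(n_i+\gamma)/(n+K\gamma)$, where $n_i$ counts the occurrences of $i$. The Laplace estimator $p^1$ has expected error at most $(K-1)/n$ (Catoni, 1997). With probability $1-\delta$, its error is at most of order $(K+\sqrt K\ln^{5/2}(K/\delta))/n$ (Canonne et al., 2023). A different estimator achieves order $(K+\ln(n)\ln(1/\delta))/n$ (van der Hoeven et al., 2023). The main result of van der Hoeven, Olkhovskaia and van Erven (2025), henceforth HOE, is that
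$$
C_1\,\frac{K+\ln(K)\ln(1/\delta)}{n}\;\le\; r_n^*(\delta)\;\le\; C_2\,\frac{K\ln\ln(K)+\ln(K)\ln(1/\delta)}{n} \tag{1}
$$
for absolute constants $C_1,C_2>0$. Their lower bound assumes $\delta<1/2$ and $n>\max\{K^2,\frac43\ln(1/\delta)\}$.

**Main Results.** We prove the following stronger form of (1), for every $K\ge2$:
$$
\frac{K+\ln(K)\ln(1/\delta)}{1016\,n}\;\le\; r_n^*(\delta)\;\le\;\frac{33K+(11+2\ln K)\ln(1/\delta)}{n}. \tag{2}
$$
The upper bound holds for all $n\ge1$ and $\delta\in(0,1)$. The lower bound holds for $\delta<1/2$ and $n\ge\max\{K-1,\ln(1/\delta)\}$. The two sides match up to a constant, because $11\le16\ln K$.

HOE derive their upper bound from a data-dependent guarantee for an online-to-batch (OTB) estimator, in which $\ln K$ is replaced by the logarithm of the number of rarely observed outcomes. We prove this guarantee too, for the same estimator, with smaller constants and no doubly logarithmic term. We also find the leading constant of $r_n^*(\delta)$ when $K$ is large and $\ln(K)\ln(1/\delta)$ dominates $K$.

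The idea of the upper bound is as follows. Put $h_i=(\sqrt{n_i}-\sqrt{np^*(i)})^2$. Apart from the cost of smoothing, outcome $i$ contributes to $n\,\mathrm{KL}$ at most $h_i$ times a logarithmic weight. The weight is always at most $4+h_i$, and with high probability it is also at most $b=5+\ln K$. We keep the minimum of these two bounds. The joint tails of the $h_i$ are bounded by a product of exponentials. So the first bound gives the total a mean of order $K$, and the second gives it an exponential tail at scale $b$.

**Closest Work.** The order of the rate in (2) is due to Mourtada (2026), who worked independently of HOE. So is the tuning $\gamma=\max\{1,\ln(1/\delta)/K\}$. His proof of the upper bound, which gives the constant $110000$, is the simplest that we know of. It splits the error into a smoothing term, a Hellinger term and a term for badly underestimated outcomes. The last two require separate deviation inequalities. For the last one he estimates raw moments, after observing that the tails of the error can be too heavy for the Chernoff method. Capping the weight makes the Chernoff method available again, and lets us treat all outcomes together.

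The proof of HOE combines a regret bound, Freedman's inequality, a concentration theorem for the reverse KL divergence and a comparison of multinomial with binomial counts. We need none of these. We do borrow the plan of their Theorem 2, which is to bound the ratios $p^*(i)/\hat p(i)$ on a likely event and then compare with the Hellinger distance. There the largest weight is applied to every outcome, so that it also multiplies $K$.

For the $\ln(K)\ln(1/\delta)/n$ lower bound we use the construction of Mourtada and of HOE, and claim no novelty. For the $K/n$ lower bound, one Gaussian integral replaces the covering numbers, packing numbers and Fano's inequality used by HOE.

**Further Related Work.** Compton et al. (2026) extend the optimal rate to mixtures of $K$ arbitrary densities, using local entropy bounds, ratio covers and online-to-batch conversion.

Our ingredients have classical sources. Comparisons between KL divergence and Hellinger distance like Lemma 4 appear in Birgé and Massart (1998) and Yang and Barron (1998). Tail bounds for the square root of a binomial count go back to Okamoto (1959). Truncating before taking exponential moments is the method of Fuk and Nagaev (1971), and product bounds on joint probabilities replace independence in Panconesi and Srinivasan (1997). Section 3.2 is a volume argument of the kind studied by Chen et al. (2016), combined with a likelihood envelope as in Shtarkov (1987). We prove all the versions that we use.

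**Outline.** Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 concludes. The three lemmas of Section 2 are proved in Appendix A, and the leading constant is derived in Appendix B.

**Notation.** Throughout, $K\ge2$, $\delta\in(0,1)$ and $L=\ln(1/\delta)$. An estimator is a map from $[K]^n$ to the set of probability mass functions on $[K]$, and
$$
r_n^*(\delta)=\inf_{\hat p}\,\inf\Big\{r:\ \sup_{p^*}\mathbb P_{p^*}\big(\mathrm{KL}(p^*\|\hat p)>r\big)\le\delta\Big\}.
$$
We write $\ln_+x=\ln\max\{1,x\}$. For $x,y\ge0$, let $D(x,y)=x\ln(x/y)-x+y$, where $D(0,y)=y$, and $D(x,0)=\infty$ for $x>0$. Then $\mathrm{KL}(p\|q)=\sum_i D(p(i),q(i))$.

## 2 Upper Bounds

Our first result gives the upper bound in (2).

**Theorem 1.** *Let $\gamma\ge1$ and $b=3+\ln\big(2+2\ln(4K/\delta)/\gamma\big)$. For every $p^*$ and $n\ge1$, with probability at least $1-\delta$,*
$$
\mathrm{KL}(p^*\|p^\gamma)\le\frac{(28+\gamma)K+2b\ln(2/\delta)}{n}.
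$$
*For $\gamma=\max\{1,L/K\}$, the right-hand side is at most $\big(33K+(11+2\ln K)L\big)/n$.*

The second result is not needed for (2). It concerns the OTB estimator of HOE, which is defined as follows. Let $n$ be even, let $n_i(t)$ be the count of $i$ among $X_1,\ldots,X_t$, and let $m_i=n_i(n/2)$. Put $\ell=\ln(K/\delta)$, fix a threshold $\tau\ge\ell$, and set
$$
\mathcal J=\{i:m_i<\tau\},\qquad J=\max\{3,|\mathcal J|\},\qquad \gamma_i=\max\{1,\ell/J\}\,\mathbf 1\{i\in\mathcal J\},
$$
$$
p_{t+1}(i)=\frac{n_i(t)+\gamma_i}{t+\sum_j\gamma_j},\qquad p^{\mathrm{OTB}}=\frac2n\sum_{t=n/2}^{n-1}p_{t+1}.
$$
HOE write the threshold as $32\ln(K/\delta)$ when defining $J$ and as $32\ln(4K/\delta)$ when defining $\gamma_i$, and their proofs identify the two resulting sets. We use a single threshold, which may be either one.

**Theorem 2.** *For every $p^*$ and even $n\ge2$, with probability at least $1-3\delta$,*
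$$
\mathrm{KL}(p^*\|p^{\mathrm{OTB}})\le\frac{70K+(22+4\ln J)L}{n}.
$$

**Remark 3.** Theorem 2 implies Theorem 3 of HOE, which has confidence $1-5\delta$ and numerator $128K+200\ln(800J)L$ plus a positive doubly logarithmic term. Theorem 1 with $\gamma=1$ gives the order $(K+L\ln(2+L))/n$, as one sees by separating the cases $L\le\ln(4K)$ and $L>\ln(4K)$. This recovers the rate of Mourtada (2026, Theorem 1) for the Laplace estimator.

Both theorems are proved through the quantities
$$
\lambda_i=np^*(i),\qquad h_i=\big(\sqrt{n_i}-\sqrt{\lambda_i}\big)^2,\qquad Z_b=\sum_{i=1}^K h_i\min\{4+h_i,\,b\}.
$$
Since $\lambda_i\le(\sqrt{n_i}+\sqrt{h_i})^2\le2n_i+2h_i$, we have
$$
\frac{\lambda_i}{v}\le2+\frac{2h_i}{v}\qquad\text{for every positive } v\ge n_i. \tag{3}
$$
The link between the KL divergence and the $h_i$ is a scalar inequality.

**Lemma 4.** *For $x,y\ge0$ we have $D(x,y)\ge(\sqrt x-\sqrt y)^2$. If $y>0$, then also $D(x,y)\le\big(3+\ln_+(x/y)\big)(\sqrt x-\sqrt y)^2$.*

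The upper estimate in Lemma 4 bounds the error in terms of $Z_b$. The resulting statement holds sample by sample, so its parameters may depend on the data.

**Lemma 5.** *Let $b\ge3$, $\gamma_1,\ldots,\gamma_K\ge0$, $\Gamma=\sum_i\gamma_i$ and $q(i)=(n_i+\gamma_i)/(n+\Gamma)$. If $n_i+\gamma_i\ge1$ and $\lambda_i/(n_i+\gamma_i)\le e^{b-3}$ for all $i$, then*
$$
n\,\mathrm{KL}(p^*\|q)\le\Gamma+Z_b .
$$

The lower estimate in Lemma 4 gives concentration.

**Lemma 6.** *For all fixed $A\subseteq[K]$, $u_i>0$ and $b>0$,*
$$
\mathbb P\big(h_i>u_i\text{ for all }i\in A\big)\le\prod_{i\in A}2e^{-u_i}, \tag{4}
$$
$$
\mathbb E\,e^{Z_b/(2b)}\le e^{14K/b}. \tag{5}
$$

The factor $1/b$ on the right of (5) is what keeps $b$ from multiplying $K$ after Markov's inequality is applied.

### 2.1 Proof of Theorem 1

By (4) for singletons and a union bound, $\max_i h_i\le\ln(4K/\delta)$ except with probability at most $\delta/2$. By (5) and Markov's inequality, $Z_b\le28K+2b\ln(2/\delta)$ except with probability at most $\delta/2$. Suppose that both bounds hold. Then (3) gives
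$$
\frac{\lambda_i}{n_i+\gamma}\le2+\frac{2\ln(4K/\delta)}{\gamma}=e^{b-3},
$$
and Lemma 5 yields $n\,\mathrm{KL}(p^*\|p^\gamma)\le\gamma K+28K+2b\ln(2/\delta)$.

For $\gamma=\max\{1,L/K\}$ we have $\gamma K\le K+L$ and
$$
b\le3+\ln\big(2+2\ln(4K)+2K\big)\le3+\ln(6K)\le5+\ln K .
$$
In particular $2b\ln2\le4K$, and the second claim follows. ∎

### 2.2 Proof of Theorem 2

Let $h_i(t)$ and $Z_b(t)$ be defined like $h_i$ and $Z_b$, for the sample $X_1,\ldots,X_t$. Let $\bar Z_b$ be the average of $Z_b(t)$ over $n/2\le t<n$. By convexity of the exponential, $\bar Z_b$ also satisfies (5). Hence $\mathbb P(\bar Z_b>28K+2b\ell)\le\delta/K$ for each fixed $b$.

Now take $b=5+\ln J$, which has at most $K$ possible values. A union bound over these values, together with (4), shows that with probability at least $1-3\delta$,
$$
\bar Z_b\le28K+2b\ell\qquad\text{and}\qquad\max_i h_i(n/2)\le\ell .
$$
We work on this event. By construction, $\sum_i\gamma_i\le K+\ell$ and $m_i+\gamma_i\ge\max\{1,\ell/J\}$ for every $i$. Counts increase with $t$, so (3) at sample size $n/2$ gives, for $n/2\le t<n$,
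$$
\frac{t\,p^*(i)}{n_i(t)+\gamma_i}\le2\cdot\frac{(n/2)\,p^*(i)}{m_i+\gamma_i}\le4+4J\le e^{b-3}.
$$
Lemma 5 therefore shows that $\frac n2\mathrm{KL}(p^*\|p_{t+1})\le K+\ell+Z_b(t)$. We average over $t$ and use convexity of the KL divergence to get
$$
\frac n2\,\mathrm{KL}(p^*\|p^{\mathrm{OTB}})\le29K+(11+2\ln J)(L+\ln K).
$$
Since $J\le 3K/2$, we have $(11+2\ln J)\ln K\le12\ln K+2\ln^2K\le(12/e+8/e^2)K\le6K$. This completes the proof. ∎

## 3 Lower Bounds

The following result contains the main lower bound of HOE, with $n\ge K-1$ in place of $n>K^2$.

**Theorem 7.** *Let $\delta\in(0,1/2)$ and $n\ge\max\{K-1,L\}$. Then*
$$
\inf_{\hat p}\sup_{p^*}\ \mathbb P_{p^*}\left(\mathrm{KL}(p^*\|\hat p)>\max\Big\{\frac{L\ln K}{6n},\ \frac{K-1}{505\,n}\Big\}\right)>\delta .
$$

Since $K\le2(K-1)$, this gives the lower bound in (2). It suffices to prove the theorem for each of the two thresholds separately, which we do in Sections 3.1 and 3.2.

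Adjusting the constants in Section 3.1 and in Lemma 6 gives the exact leading term at high confidence. The details are in Appendix B.

**Corollary 8.** *Along any sequence of $(K,n,\delta)$ with $K\to\infty$, $K=o(L\ln K)$ and $L=o(n)$,*
$$
r_n^*(\delta)=(1+o(1))\,\frac{\ln(K)\ln(1/\delta)}{n}.
$$

### 3.1 Minimax Lower Bound, Part I: $\ln(K)\ln(1/\delta)/n$

Let $\epsilon\in(0,1)$, and let $a>0$ satisfy $ae^{a+1}<K-1$. We claim that for every estimator there is a $p^*$ with
$$
\mathbb P_{p^*}\big(\mathrm{KL}(p^*\|\hat p)>a\epsilon\big)\ge(1-\epsilon)^n. \tag{6}
$$
Let $q$ be the estimate on the sample $(1,\ldots,1)$. If $-\ln q(1)>a\epsilon$, take $p^*$ to be the point mass at $1$. Otherwise $1-q(1)\le a\epsilon$, so some $j\ge2$ has $q(j)\le a\epsilon/(K-1)$. Take $p^*(1)=1-\epsilon$ and $p^*(j)=\epsilon$. The sample $(1,\ldots,1)$ then has probability $(1-\epsilon)^n$, and
$$
\mathrm{KL}(p^*\|q)\ge D(\epsilon,q(j))\ge\epsilon\Big(\ln\frac{K-1}{a}-1\Big)>a\epsilon .
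$$
This proves (6).

Choose $a=\frac13\ln K$, which is allowed because $ae^{a+1}<\sqrt K\ln K\le K-1$. Choose $\epsilon=L/(2n)\le1/2$. Then $a\epsilon=L\ln(K)/(6n)$ and $(1-\epsilon)^n\ge4^{-\epsilon n}=2^{-L}>\delta$. ∎

### 3.2 Minimax Lower Bound, Part II: $K/n$

Put $m=K-1\le n$ and $r=m/505$. For $\theta\in[0,1]^m$, let $p_\theta(i)=\theta_i^2/n$ for $i\le m$, and put the remaining mass on $K$. Every $p_\theta$ is bounded coordinatewise by $\mu=(1/n,\ldots,1/n,1)$.

Fix an estimator and a sample $x\in[K]^n$, and let $q$ be the estimate on $x$. By Lemma 4,
$$
n\,\mathrm{KL}(p_\theta\|q)\ge\sum_{i=1}^m\big(\theta_i-\sqrt{nq(i)}\big)^2 .
$$
So the $\theta$ with $n\,\mathrm{KL}(p_\theta\|q)\le r$ lie in a Euclidean ball of radius $\sqrt r$. The volume $V$ of such a ball satisfies
$$
V\le\int_{\mathbb R^m}e^{m/2-m\|y\|^2/(2r)}\,dy=\Big(\frac{2\pi e}{505}\Big)^{m/2}.
$$
Summing over the samples gives
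$$
\int_{[0,1]^m}\mathbb P_{p_\theta}\big(n\,\mathrm{KL}(p_\theta\|\hat p)\le r\big)\,d\theta
\le V\sum_{x\in[K]^n}\prod_{t=1}^n\mu(x_t)
=V\Big(1+\frac mn\Big)^n
\le\Big(\frac{2\pi e^3}{505}\Big)^{m/2}.
$$
Since $8\pi e^3<505$, this is less than $2^{-m}$. Hence for some $\theta$ the error exceeds $r/n$ with probability at least $1-2^{-m}\ge1/2>\delta$. ∎

## 4 Conclusion

The minimax rate can be derived from Lemma 4, Markov's inequality and two direct lower bound constructions. For the upper bound, the essential step is to give each outcome its own logarithmic weight and to cap that weight before taking exponential moments. The proof of Theorem 1 uses the law of the counts only through (4), so it extends to any sampling scheme in which such a joint tail bound holds. The coefficient of $\ln(K)\ln(1/\delta)/n$ is determined for large $K$ by Corollary 8. Our upper and lower bounds on the coefficient of $K/n$ remain far apart.

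## Appendix A. Additional Proofs for Section 2

**Proof of Lemma 4.** The cases $x=0$ and $y=0$ are immediate. By homogeneity we may take $y=1$ and $x=s^2$ with $s>0$, so that $D=2s^2\ln s-s^2+1$. From $s\ln s\ge s-1$ we get $D\ge(s-1)^2$.

For the upper estimate we use $\ln s\le s-1$. If $s\le1$, it gives $D\le(2s+1)(s-1)^2\le3(s-1)^2$. If $s\ge1$, write $s^2=(s-1)^2+(2s-1)$ to obtain
$$
D\le2(s-1)^2\ln s+2(2s-1)(s-1)-s^2+1=(3+2\ln s)(s-1)^2. \qquad ∎
$$

**Proof of Lemma 5.** Put $v_i=n_i+\gamma_i$, and let $w_i$ be the point of $[n_i,v_i]$ nearest to $\lambda_i$. Since $w_i\le v_i$ and $\sum_iw_i\ge n=\sum_i\lambda_i$,
$$
n\,\mathrm{KL}(p^*\|q)=n\ln\Big(1+\frac\Gamma n\Big)+\sum_i\lambda_i\ln\frac{\lambda_i}{v_i}\le\Gamma+\sum_iD(\lambda_i,w_i).
$$
If $w_i=0$, then $\lambda_i=0$ and the $i$-th term vanishes. Otherwise we apply Lemma 4. The point $w_i$ lies between $n_i$ and $\lambda_i$, and it equals $v_i$ whenever $w_i<\lambda_i$. Therefore
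$$
D(\lambda_i,w_i)\le\big(3+\ln_+(\lambda_i/v_i)\big)\,h_i .
$$
The factor in front of $h_i$ is at most $b$ by assumption. By (3) and $v_i\ge1$, it is also at most $3+\ln(2+2h_i)\le4+h_i$. Summing over $i$ gives the claim. ∎

**Proof of Lemma 6.** We start with (4). We may assume that $\lambda_i>0$ for all $i\in A$, since otherwise the event has probability zero. For $\sigma\in\{-1,1\}^A$, put $y_i=\sqrt{\lambda_i}+\sigma_i\sqrt{u_i}$ and
$$
E_\sigma=\big\{\sigma_i(\sqrt{n_i}-y_i)>0\text{ for all }i\in A\big\}.
$$
The event in (4) is the union of the $2^{|A|}$ events $E_\sigma$. If some $y_i\le0$, then $E_\sigma$ is empty. Otherwise let $x_i=y_i^2$ and $z_i=x_i/\lambda_i$. On $E_\sigma$ we have $z_i^{n_i-x_i}\ge1$ for all $i\in A$. Since the observations are independent,
$$
\mathbb E\prod_{i\in A}z_i^{n_i}=\Big(1+\sum_{i\in A}p^*(i)(z_i-1)\Big)^n\le\exp\Big(\sum_{i\in A}(x_i-\lambda_i)\Big).
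$$
Markov's inequality and Lemma 4 now give
$$
\mathbb P(E_\sigma)\le\exp\Big(-\sum_{i\in A}D(x_i,\lambda_i)\Big)\le\exp\Big(-\sum_{i\in A}u_i\Big),
$$
and (4) follows by summing over $\sigma$.

For (5), let $g(u)=(4+u)(e^{u/2}-1)$, which is an increasing bijection of $[0,\infty)$. If $W$ is a standard exponential variable, then
$$
\mathbb E\,g(W)=\int_0^\infty(4+u)(e^{-u/2}-e^{-u})\,du=7 .
$$
With $u_i=g^{-1}(t_i)$, inequality (4) reads
$$
\mathbb P\big(g(h_i)>t_i\text{ for all }i\in A\big)\le\prod_{i\in A}2\,\mathbb P\big(g(W)>t_i\big).
$$
Integrating over $(t_i)\in(0,\infty)^A$ gives $\mathbb E\prod_{i\in A}g(h_i)\le14^{|A|}$.

Put $\alpha_i=\min\{4+h_i,b\}/b\in[0,1]$. By convexity,
$$
e^{\alpha_ih_i/2}\le1+\alpha_i(e^{h_i/2}-1)\le1+\frac{g(h_i)}b .
$$
We multiply over $i$ and expand the product:
$$
\mathbb E\,e^{Z_b/(2b)}\le\sum_{A\subseteq[K]}b^{-|A|}\,\mathbb E\prod_{i\in A}g(h_i)\le\Big(1+\frac{14}b\Big)^K\le e^{14K/b}. \qquad ∎
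$$

## Appendix B. Additional Proofs for Section 3

**Proof of Corollary 8.** The assumptions imply that $L\to\infty$. Fix $\eta\in(0,1)$.

For the lower bound, apply (6) with $a=\eta\ln K$ and $\epsilon=\eta L/n$. Eventually $ae^{a+1}=\eta eK^\eta\ln K<K-1$. Because $\epsilon\to0$, eventually also $(1-\epsilon)^n=e^{-(1+o(1))\eta L}>\delta$. Hence $n\,r_n^*(\delta)\ge\eta^2L\ln K$ from some point on.

For the upper bound, repeat the proof of (5) with $g(u)=(4+u)(e^{\eta u}-1)$. This gives $\mathbb E\,e^{\eta Z_b/b}\le e^{c_\eta K/b}$, where $c_\eta=2\,\mathbb E\,g(W)$ is finite and depends only on $\eta$. The argument of Section 2.1 with $\gamma=\max\{1,L/K\}$ then yields
$$
n\,r_n^*(\delta)\le K+L+\frac{c_\eta K+(5+\ln K)(L+\ln2)}{\eta}=\frac{1+o(1)}{\eta}\,L\ln K .
$$
Letting $\eta$ tend to $1$ completes the proof. ∎
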